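\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\Src}{\mathrm{Src}}
\newcommand{\Img}{\mathrm{Img}}
\newcommand{\Otil}{\tilde{O}}

\title{\texorpdfstring{$p$}{p}-Norm Regression Is Inherently Sequential for Every \texorpdfstring{$p\neq 2$}{p other than 2}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares can be solved in polylogarithmic parallel time. The known algorithms for $p$-norm regression with $p\neq2$ instead solve a polynomially long chain of dependent linear systems. We prove that for every fixed $p\in[1,\infty]$ other than $2$, approximating $\min\norm{Ax-b}_p$ within any constant factor, or even within $2^{(\log n)^{1-\epsilon}}$, is $\mathsf{P}$-hard under quasi-polynomial reductions. This holds when $A$ has at most three nonzeros in each row and column, has polynomial condition number, and is known in advance. Hence no method of preconditioning brings the number of rounds of linear system solves down to polylogarithmic, unless all of $\mathsf{P}$ has circuits of polylogarithmic depth. Under a hypothesis on the sequentiality of narrow circuits, every algorithm with polynomial work needs $n^{\Omega(1)}$ rounds. The proof follows a computation through a short linear fingerprint of its memory, and the threshold $p=2$ arises from counting rank-one matrices over a finite field.
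\end{abstract}

\tableofcontents

\section{Introduction}

Given $A\in\R^{n\times d}$ with $n\ge d$ and a vector $b$ of the appropriate length, $p$-norm regression asks for one of the following two optima.
\begin{enumerate}
\item[(P1)] $\min_x\norm{Ax-b}_p$.
\item[(P2)] $\min_{A^\top x=b}\norm{x}_p$.
\end{enumerate}
For $p=2$, each is a single linear system. For $p=1$ and $p=\infty$, each is a linear program. A long line of work has tried to bring the intermediate values of $p$ as close as possible to the first case.

Its main measure of progress is the number of linear systems that are solved one after another. Interior point methods use about $\sqrt n$. The homotopy method of Bubeck, Cohen, Lee and Li uses about $n^{|1/2-1/p|}$~\cite{BCLL18}. Iterative refinement lowered this to less than $n^{1/3}$~\cite{AKPS19,AS20}, and for $p>2$ Lewis weights replace $n$ by $d$~\cite{JLS22}; see also~\cite{ENV25}. Graphs admit much stronger results. There, $p$-norm flows for large $p$ can be computed in almost linear time by adaptive preconditioning~\cite{KPSW19}, and undirected maximum flows can be approximated in polylogarithmic depth~\cite{AKL24}.

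Ghadiri, Peng and Vempala~\cite{GPV21} asked what sparsity can do for general matrices. They showed that for $1<p<2$, a polylogarithmic number of rounds of sampling and preconditioning reduces (P1) to problems with $\mathrm{poly}(d)$ rows. This was later improved to $\Otil(d)$ rows~\cite{JLLS24}. For nearly square problems, they used sparse solvers to make the chain of linear systems cheaper. The length of the chain is the reason that their bound for general $p$ is worse than their bound for $p=2$, and it is the reason that they need inverse maintenance; see also~\cite{GPV23}.

Two questions remain. (1) For some fixed $p\ne2$, can $p$-norm regression be reduced to polylogarithmically many rounds of least squares, at least for sparse matrices? (2) Does this become possible with a good enough preconditioner, however expensive it is to find? The existing lower bounds do not answer them. Those for self-concordant barriers~\cite{BCLL18} and for black-box optimization~\cite{Nem94,DG19} restrict the method or hide the objective. The $\mathsf P$-hardness results for linear programming~\cite{DLR79,Ser91,KRRe16} depend on inequality constraints, which a smooth and uniformly convex norm does not provide.

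We show that the answer to both questions is no, unless every polynomial-time computation can be parallelized. Our contributions are as follows.
\begin{enumerate}
\item For every $p\neq 2$, even a crude approximation to $p$-norm regression is $\mathsf P$-hard under quasi-polynomial reductions. The matrix is sparse, well conditioned, and independent of the input of the simulated computation.
\item The reduction has polynomial size when the memory of the computation is a large constant times the logarithm of its length. If such computations are sequential, as iterated hashing is believed to be, then polynomially many rounds are necessary.
\end{enumerate}

\subsection{Results}

We write $\OPT$ for the optimal norm. An \emph{$\alpha$-approximation} is a feasible solution of norm at most $\alpha\cdot\OPT$. Our lower bounds apply equally to estimating $\OPT$. \emph{Work} and \emph{depth} refer to uniform Boolean circuits, which may be randomized. The exponent $p$ is a fixed rational number or $\infty$. Table~\ref{tab:summary} summarizes the picture.

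\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
Norm & Approximation & Depth with polynomial work & Source\\
\midrule
$p=2$ & exact & polylogarithmic & \cite{Csa76}\\
any $p$ & $n^{|1/2-1/p|}$ & polylogarithmic & least squares solution\\
$1<p<\infty$ & $1+1/\mathrm{poly}(n)$ & $\Otil(n^{1/3})$ & \cite{AKPS19}\\
\midrule
$p\ne2$ & $2^{(\log n)^{1-\epsilon}}$ & not polylogarithmic & Theorem~\ref{thm:depth}(a)\\
$p\ne2$ & any constant & not $2^{o(\sqrt{\log n})}$ & Theorem~\ref{thm:depth}(b)\\
$p\ne2$ & any constant & $n^{\Omega(1)}$ & Theorem~\ref{thm:poly}\\
\bottomrule
\end{tabular}
\caption{The parallel complexity of regression on polynomially conditioned inputs. The last three rows are conditional, as specified in the theorems.}
\label{tab:summary}
\end{table}

We start from the known bounds on the number of linear systems.

\begin{theorem}[Adil-Kyng-Peng-Sachdeva, Jambulapati-Liu-Sidford~\cite{AKPS19,JLS22}]
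\label{thm:known}
For fixed $1<p<\infty$, $p$-norm regression can be solved to high accuracy with $\Otil(n^{|p-2|/(2p+|p-2|)})$ linear system solves. For (P1) with $p\geq2$, $\Otil(d^{(p-2)/(3p-2)})$ solves suffice.
\end{theorem}

Our main theorem turns an arbitrary computation into a regression problem. We state it for reversible circuits, defined in Section~\ref{sec:prelim}. These simulate Boolean circuits with polynomial overhead.

\begin{theorem}[Circuit evaluation reduces to $p$-norm regression]
\label{thm:main}
Fix $p\in[1,\infty]$ with $p\neq2$. Let $C$ be a reversible circuit with $T$ gates on $s\le T$ wires, let $z\in\{0,1\}^s$ be an input, and let $\alpha\geq2$ be an integer. There are an instance $(A,b)$ of (P1) with
\[
n\le(\alpha T)^{O_p\left(\log\left(2+s/\log T\right)\right)}
\]
rows and a threshold $\tau>0$, both computable in space $O(\log n)$, with the following properties.
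\begin{enumerate}
\item $A$ and $\tau$ do not depend on $z$.
\item The entries of $A$ and $b$ are in $\{-1,0,1\}$, and the singular values of $A$ are in $[1,n]$.
\item For $p<2$, we have $\OPT\le\tau$ if $C$ accepts $z$, and $\OPT>\alpha\tau$ if $C$ rejects $z$. For $p>2$, the two cases are exchanged.
\end{enumerate}
The same holds for (P2).
\end{theorem}

Sparsity does not make the problem easier.

\begin{theorem}[Sparse instances]
\label{thm:sparse}
Theorem~\ref{thm:main} holds for (P1) with the second property replaced by the following: $A$ has at most three nonzeros in each row and each column, the entries of $A$ and $b$ are integers of magnitude $n^{O(1)}$, and the condition number of $A$ is $n^{O(1)}$.
\end{theorem}

The next two theorems apply to the instances of either Theorem~\ref{thm:main} or Theorem~\ref{thm:sparse}.

\begin{theorem}[$\mathsf P$-hardness]
\label{thm:depth}
Fix $p\neq2$ and $\epsilon>0$.
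\begin{enumerate}
\item[(a)] If a $2^{(\log n)^{1-\epsilon}}$-approximation to $p$-norm regression can be computed in polylogarithmic depth and quasi-polynomial work, then so can every problem in $\mathsf P$. The same implication holds for polylogarithmic space.
\item[(b)] If a constant-factor approximation can be computed in depth $2^{o(\sqrt{\log n})}$ and quasi-polynomial work, then every problem in $\mathsf P$ can be solved on inputs of length $\ell$ in depth $\ell^{o(1)}$ and quasi-polynomial work.
\end{enumerate}
If the regression algorithm may first preprocess $A$ in unlimited time into a string of polynomial length, these conclusions hold for nonuniform circuits.
\end{theorem}

For a polynomial lower bound we need a quantitative assumption. A circuit with $T$ gates on $s$ wires can be evaluated in depth about $T$ by running it. It can also be evaluated in polylogarithmic depth and work about $2^sT$ by composing truth tables. The hypothesis says that small depth requires work exponential in $s$.

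\begin{hypothesis}[Narrow circuits are sequential]
\label{hyp}
There is $\gamma>0$ such that for every sufficiently large constant $K$, reversible circuits with $T$ gates on $s=\lceil K\log T\rceil$ wires cannot be evaluated in depth $T^\gamma$ and work $2^{\gamma s}$.
\end{hypothesis}

The analogous statement for iterating a random oracle is a theorem, and assumptions of this kind underlie proofs of sequential work and delay functions~\cite{CP18,BBBF18}.

\begin{theorem}[Polynomial depth]
\label{thm:poly}
Assume Hypothesis~\ref{hyp}. For every $p\ne2$ and all constants $\alpha,c\geq1$, there is $\epsilon>0$ such that no algorithm computes an $\alpha$-approximation to $p$-norm regression in work $n^c$ and depth $n^\epsilon$.
\end{theorem}

These are also lower bounds on iteration counts. Call a \emph{round} any computation of polylogarithmic depth and polynomial work, followed by the solution of polynomially many linear systems. An iteration of any of the regression algorithms above can be implemented in polylogarithmically many rounds. Linear systems can be solved in polylogarithmic depth~\cite{Csa76}, so $k$ rounds have depth $k\log^{O(1)}n$. Thus $k$ cannot be polylogarithmic unless $\mathsf P$ can be parallelized, and $k=n^{\Omega(1)}$ under Hypothesis~\ref{hyp}.

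\paragraph{Discussion of results.}
The closest earlier result is that of Kalai, Raz and Regev~\cite{KRRe16}. They proved that approximately optimizing a linear function over a fixed polytope is $\mathsf P$-hard under quasi-polynomial reductions, using the no-signaling proofs of Kalai, Raz and Rothblum~\cite{KRRo14}. We take from these works the strategy of carrying the event ``a random test of the memory is correct'' from one time step to the next. Their variables are probability distributions. Replacing nonnegativity by a $1$-norm objective in the standard way leaves a gap close to $1$, which does not survive a change of norm. Our argument works for signed variables and is designed for exponents arbitrarily close to $2$. To our knowledge, no $\mathsf P$-hardness result was known for regression with a fixed $p\in(1,\infty)$.

We use some other known ideas. Signed versions of no-signaling strategies appear in~\cite{CMS18}. Our fingerprint is a variant of the tree hash of Wegman and Carter~\cite{WC81}. The device of moving a critical exponent towards $2$ by increasing a dimension was suggested by work of Lafforgue and de la Salle on Schur multipliers~\cite{LS11}.

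The results have three limitations. They concern depth and rounds, not sequential running time. The reduction has quasi-polynomial size for general circuits, and we do not know whether polynomial size is possible. Finally, the exponent in Theorem~\ref{thm:poly} is small and does not match Theorem~\ref{thm:known}.

\section{Technical Overview}

This section is informal. Fix conjugate exponents $q<2<p$. We build a linear system $Bu=b$ with two properties. If the circuit accepts, the system has a solution of small $q$-norm. If it rejects, there is a dual vector $h$ for which $\ip{b}{h}$ is large while $B^\top h$ has small $p$-norm. By H\"older's inequality, this gives a gap for both exponents.

\subsection{Following a Computation with Few Variables}

Suppose first that exponentially many variables are allowed. Use one variable for each time and each state of the memory. A reversible gate permutes the states, so it is a linear constraint. The weight on the true state is the same at all times, and it cannot arrive at an accepting state if the circuit rejects.

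To reduce the size, we replace the state by a short fingerprint that depends on a random seed. For each seed, the variables describe a signed measure on fingerprints. We track the weight on the \emph{correct} fingerprint, averaged over seeds. The cells on which the next gate acts are included in the fingerprint without hashing, so the gate preserves this weight exactly.

The difficulty is in moving cells into and out of the hash. A collision identifies a wrong value with the correct one. Collisions are rare, but a signed solution may put a little weight on every wrong value, and there are many wrong values. Whether this is affordable depends on the norm.

\subsection{Why the Threshold Is 2}

We work over a field of size $Q$ and compress very slowly. A basic step replaces $r+1$ field elements $w$ by the $r$ elements $Mw$, where the matrix $M$ is part of the seed. To keep the seed short, the same $M$ is used at many places. However, the entire fingerprint is affine in $M$. Therefore a linear test of the rest of the fingerprint depends on $M$ only through an inner product $\ip{M}{Y}$, for a matrix $Y$ of the same shape as $M$. The variables for this step are indexed by the pairs $(Y,w)$, and not by $M$.

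We then compute how much the variable $(Y,w)$ changes the weight on the correct fingerprint. Let $(\Delta Y,\Delta w)$ be its difference from the true pair. The change is zero unless $\Delta w\ne0$ and $\Delta Y$ has the form $\beta\,\Delta w^\top$, in which case it has magnitude $Q^{-r}$. There are about $Q^{2r+1}$ such pairs. So the vector of changes has $p$-norm about
\[
Q^{(2r+1)/p-r}.
\]
At $p=2$ this is $\sqrt Q$ for every $r$, and we get nothing. For $p>2+1/r$ it is a negative power of $Q$. Taking $Q$ polynomial in the length of the computation makes the sum of all the errors small.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$. We write $\ip{\cdot}{\cdot}$ for the sum of the entrywise products of two vectors or matrices, and $\one[\cdot]$ for an indicator.

A \emph{reversible circuit} on $s\geq3$ wires is a sequence of gates, each of which applies a permutation of $\{0,1\}^3$ to three consecutive wires. It accepts if a designated output wire is $1$ at the end. A Boolean circuit of size $S$ can be converted in logarithmic space to a reversible circuit with $O(S)$ wires and $O(S^2)$ gates. One writes the value of each gate on a fresh wire using Toffoli and negation gates, and brings wires together using swaps~\cite{Ben73,Tof80}. Hence evaluating reversible circuits is $\mathsf P$-complete. For a fixed language in $\mathsf P$, the circuit can be taken to depend only on the length of the input.

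Let $\F$ be the field with $Q=2^\lambda$ elements, identified with $\{0,1\}^\lambda$. Let $\chi:\F\to\{-1,1\}$ be the additive character $\chi(t)=(-1)^{\mathrm{Tr}(t)}$. It satisfies $\chi(t)\chi(t')=\chi(t+t')=\chi(t-t')$, and for $v\in\F^k$,
\begin{equation}
\label{eq:orth}
\E_{\beta\in\F^k}\,\chi(\ip{\beta}{v})=\one[v=0].
\end{equation}

\paragraph{Parameters.}
Throughout Sections~\ref{sec:fingerprint} and~\ref{sec:instance}, we fix $1\le q<2<p\le\infty$ with $1/p+1/q=1$. We prove Theorem~\ref{thm:main} for $p$ and $q$ together. Set
\begin{equation}
\label{eq:params}
\begin{gathered}
r=\max\left\{1,\left\lceil\frac{2}{p-2}\right\rceil\right\},\qquad
\lambda=\left\lceil4\log(256\,\alpha rT^3)\right\rceil,\qquad
m=\max\{2,\lceil s/\lambda\rceil\},\\
L=(r+1)\lceil\log m\rceil,\qquad G=2rL+r+3.
\end{gathered}
\end{equation}
The choice of $r$ ensures that
\begin{equation}
\label{eq:r}
\frac{2r+1}{p}-r\le-\frac14.
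\end{equation}
Indeed, for $p\geq4$ we have $r=1$ and the left side is $3/p-1$. For $p<4$ it is $(1-r(p-2))/p\le-1/p$.

We pack the wires, padded with zeros, into a tape of $m$ cells $t_1,\dots,t_m\in\F$. Each gate then acts as a permutation of $\F^2$ on two consecutive cells.

\section{Fingerprinting a Computation}
\label{sec:fingerprint}

In this section we define the fingerprint and express the run of $C$ on $z$ as a sequence of small changes to it.

\subsection{A Fingerprint for Stacks}

A \emph{seed} is a tuple $\sigma=(M_0,\dots,M_{L-1})$ of matrices in $\F^{r\times(r+1)}$.

\begin{definition}
Let $v$ be a string of at most $m$ elements of $\F$, and put $v^{(0)}=v$. Cut $v^{(k)}$, starting from the left, into chunks of length $r+1$ followed by a \emph{remainder} of length at most $r$. Let $v^{(k+1)}$ be the concatenation of the products of $M_k$ with the chunks. The entries of $v^{(k)}$ are the \emph{symbols of level $k$}. The \emph{fingerprint} $\fp_\sigma(v)$ consists of the remainders at levels $0,\dots,L-1$.
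\end{definition}

The length of $v^{(L)}$ is at most $m(r/(r+1))^L\le me^{-\lceil\log m\rceil}<1$, so $v^{(L)}$ is empty. The fingerprint has at most $rL$ symbols. A \emph{merge at level $k$} is the operation on a list of symbols that replaces a chunk $w$ of level $k$ by the $r$ symbols $M_kw$.

\begin{lemma}
\label{lem:stack}
\begin{enumerate}
\item[(a)] Fix $v$ and all the matrices other than $M_k$. A symbol of level at most $k$ does not depend on $M_k$. A symbol of higher level is a linear function of $M_k$.
\item[(b)] Let $t\in\F$ and let $v$ have length less than $m$. The list consisting of $\fp_\sigma(v)$ and $t$ can be turned into $\fp_\sigma(vt)$ by at most $L$ merges. The choice of merges depends only on the length of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the string $v^{(k)}$ depends only on $M_0,\dots,M_{k-1}$. So $v^{(k+1)}$ is linear in $M_k$. The later strings are obtained from it by linear maps that do not involve $M_k$.

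For (b), appending $t$ extends each $v^{(k)}$ at its right end and changes no existing symbol. Level $0$ gains one symbol. If level $k$ gains at most $r$ symbols, then it has at most $2r<2(r+1)$ symbols outside its old chunks. So at most one new chunk is completed, and level $k+1$ gains at most $r$ symbols. Merge the new chunks in increasing order of level. The symbols that remain are exactly the new remainders.
\end{proof}

\subsection{Stages and Moves}

A \emph{stage} is a function $D$ from seeds to $\F^G$. Our stages are lists of symbols, padded with zeros to length $G$.

\begin{definition}
\label{def:move}
A \emph{move} with \emph{source} $D$ and \emph{image} $D'$ is described by a level $k$, a map $\varphi$, and an ordering of the coordinates of each of $D$ and $D'$. In these orderings, for every seed $\sigma$,
\[
D(\sigma)=\big(w(\sigma),\,R(\sigma)\big),\qquad
D'(\sigma)=\big(\varphi(M_k,w(\sigma)),\,R(\sigma)\big).
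\]
Here $w(\sigma)\in\F^{r+1}$ does not depend on $M_k$, and $R(\sigma)\in\F^{G-r-1}$ is affine in $M_k$ when the other matrices are fixed. There are two kinds of moves.
\begin{itemize}
\item In a \emph{hash move}, $\varphi(M,w)=(Mw,0)$.
\item In a \emph{gate move}, $\varphi(M,w)=g(w)$ for a permutation $g$ of $\F^{r+1}$.
\end{itemize}
A move \emph{joins} its source and its image, in either order. A \emph{terminal move} has only a source, with a level $k$ and a decomposition $(w,R)$ as above.
\end{definition}

\begin{lemma}
\label{lem:schedule}
There are stages $D_0,\dots,D_{J-1}$ and moves $1,\dots,J$, with $J\le20rT^3$, such that the following hold.
\begin{enumerate}
\item $D_0$ is the padded fingerprint of the initial tape. Move $1$ is a gate move with source $D_0$.
\item For $j<J$, move $j$ joins $D_{j-1}$ and $D_j$.
\item Move $J$ is terminal with source $D_{J-1}$. The first coordinate of its vector $w$ is the final content of the cell that holds the output wire.
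\item The descriptions of the moves do not depend on $z$. They can be computed from $C$ in space $O(G\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep the tape as two stacks with at most two cells between them. For $0\le i\le i'\le m$ with $i'-i\le2$, let $V(i,i')$ be the list consisting of
\[
\fp_\sigma(t_1\cdots t_i),\qquad t_{i+1},\dots,t_{i'},\qquad\fp_\sigma(t_mt_{m-1}\cdots t_{i'+1}),
\]
where the $t$'s are the current contents of the cells. Suppose $i<i'$. By Lemma~\ref{lem:stack}(b), at most $L$ merges lead from $V(i,i')$ to $V(i+1,i')$, and likewise to $V(i,i'-1)$. These sequences may also be traversed backwards. A merge shortens the list, so every list that occurs has at most $2rL+2$ symbols. After padding, it has at least $r+1$ padding zeros.

A merge at level $k$ is a hash move. Its vector $w$ is the chunk, the last coordinate of $(M_kw,0)$ is a padding zero, and $R$ consists of the other coordinates. The conditions on $w$ and $R$ follow from Lemma~\ref{lem:stack}(a).

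Start at $V(m,m)$, and make a gate move in which $k=0$, $g$ is the identity, and $w$ consists of padding zeros. Now process the gates of $C$ in order. For a gate on cells $i+1$ and $i+2$, go from $V(m,m)$ to $V(i,i+2)$ by at most $2mL$ hash moves. Then make a gate move with $k=0$ and $w=(t_{i+1},t_{i+2},0,\dots,0)$, where $g$ applies the gate to the first two coordinates and fixes the others. Its image is $V(i,i+2)$ for the updated tape. Return to $V(m,m)$ by at most $2mL$ hash moves. After the last gate, bring the output cell between the stacks in the same way. End with a terminal move in which $k=0$ and $w$ is this cell followed by zeros.

The number of moves is at most $1+(T+1)(4mL+1)\le10TmL$. Since $m\le s\le T$ and $L\le2rT$, this is at most $20rT^3$.

Name a symbol of level $0$ by its cell. Name a symbol of higher level by its stack, level and position. Order each list by name, with the padding last. The names in each list, and the names involved in each move, depend only on $C$. We can generate them move by move while storing a constant number of counters and at most $2G$ names, each of $O(\lambda)$ bits.
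\end{proof}

\section{From Fingerprints to Regression}
\label{sec:instance}

We now turn the moves into a linear system, exhibit a primal solution for accepting runs and a dual solution for rejecting runs, and prove Theorem~\ref{thm:main}.

\subsection{The Linear System}

A \emph{test} is a pair $\theta=(\sigma,\nu)$ of a seed and a vector $\nu\in\F^G$. Let $\Theta$ be the set of tests. The \emph{true answers} at stage $j$ form the vector $f_j\in\{-1,1\}^\Theta$ given by
\[
f_j(\sigma,\nu)=\chi\big(\ip{\nu}{D_j(\sigma)}\big).
\]

Consider a move at level $k$ and one of its stages. The ordering of that stage splits $\nu$ into $(\beta,\nu')$, where $\beta\in\F^{r+1}$ and $\nu'$ multiplies $R$. The \emph{context} $c$ of a test consists of $\nu'$ and all the matrices other than $M_k$. In this way we identify the tests of the stage with the triples $(c,M,\beta)$, where $M=M_k$. The identification depends on the move and on the stage. The number of contexts is always
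\[
N=|\Theta|/Z,\qquad\text{where } Z=Q^{(r+1)^2}\text{ is the number of pairs }(M,\beta).
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1 - The system $Bu=b$}
\begin{enumerate}
\item For each move $j$, create a table $u_j$ of real variables $u_j(c,Y,w)$, indexed by a context $c$, a matrix $Y\in\F^{r\times(r+1)}$ and a vector $w\in\F^{r+1}$. In the terminal table, keep only the variables for which the output wire in the first coordinate of $w$ is $1$.
\item Define linear maps from the table to $\R^\Theta$ by
\begin{align*}
(\Src_j\,u_j)(c,M,\beta)&=\sum_{Y,w}u_j(c,Y,w)\,\chi\big(\ip{M}{Y}+\ip{\beta}{w}\big),\\
(\Img_j\,u_j)(c,M,\beta)&=\sum_{Y,w}u_j(c,Y,w)\,\chi\big(\ip{M}{Y}+\ip{\beta}{\varphi(M,w)}\big).
\end{align*}
The first uses the identification of tests for the source, and the second uses the one for the image. The terminal move has only $\Src_J$.
\item Of these two maps, let $X_j$ be the one that belongs to $D_{j-1}$, and let $X'_j$ be the one that belongs to $D_j$.
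\item With $u=(u_1,\dots,u_J)$, let $Bu=b$ be the system
\[
X_1u_1=f_0,\qquad X_{j+1}u_{j+1}-X'_ju_j=0\quad(1\le j<J).
\]
\end{enumerate}
\end{minipage}}
\end{center}

The matrix $B$ has $J|\Theta|$ rows, at most $J|\Theta|$ columns, and entries in $\{-1,0,1\}$. It depends only on the descriptions of the moves. Among the true answers, only $f_0$ is needed to write down the system.

\subsection{Accepting Runs}

Fix a move $j$ and a context $c$. By Definition~\ref{def:move}, $w(\sigma)$ has a value $w_c$ that does not depend on $M$, and $\ip{\nu'}{R(\sigma)}$ is an affine function of $M$. Hence there are a sign $\xi_c\in\{-1,1\}$ and a matrix $Y_c$ such that $\chi(\ip{\nu'}{R(\sigma)})=\xi_c\,\chi(\ip{M}{Y_c})$ for all $M$. The true answers at the source and at the image are therefore
\begin{equation}
\label{eq:true}
\begin{aligned}
f_{\mathrm{src}}(c,M,\beta)&=\xi_c\,\chi\big(\ip{M}{Y_c}+\ip{\beta}{w_c}\big),\\
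f_{\mathrm{img}}(c,M,\beta)&=\xi_c\,\chi\big(\ip{M}{Y_c}+\ip{\beta}{\varphi(M,w_c)}\big).
\end{aligned}
\end{equation}
Define the \emph{true table} of the move, on the variables that are present, by
\[
u_j^*(c,Y,w)=\xi_c\,\one[Y=Y_c,\ w=w_c].
\]

\begin{lemma}
\label{lem:accept}
If $C$ accepts $z$, then $Bu^*=b$ and $\norm{u^*}_q=(JN)^{1/q}$.
\end{lemma}

\begin{proof}
Since $C$ accepts, the variable $(c,Y_c,w_c)$ is present for every context of every table, including the terminal one. So $u^*$ has exactly $JN$ nonzero entries, each equal to $\pm1$. By~\eqref{eq:true}, $\Src_ju_j^*=f_{\mathrm{src}}$ and $\Img_ju_j^*=f_{\mathrm{img}}$. In other words, $X_ju_j^*=f_{j-1}$ for all $j$, and $X_j'u_j^*=f_j$ for $j<J$. All the equations follow.
\end{proof}

\subsection{Rejecting Runs}

The next lemma is the core of the proof. It is the only place where we need $p>2$.

\begin{lemma}
\label{lem:core}
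For every move, $Z^{-1}\Src_j^\top f_{\mathrm{src}}=u_j^*$. For every move that is not terminal,
\[
\norm{Z^{-1}\Img_j^\top f_{\mathrm{img}}-u_j^*}_p\le N^{1/p}Q^{-1/4}.
\]
\end{lemma}

\begin{proof}
Fix an index $(c,Y,w)$, and write $\Delta Y=Y-Y_c$ and $\Delta w=w-w_c$. Only the $Z$ tests with context $c$ involve this index. By~\eqref{eq:true} and~\eqref{eq:orth},
\[
Z^{-1}(\Src_j^\top f_{\mathrm{src}})(c,Y,w)
=\xi_c\,\E_{M,\beta}\,\chi\big(\ip{M}{\Delta Y}+\ip{\beta}{\Delta w}\big)
=\xi_c\,\one[\Delta Y=0,\ \Delta w=0].
\]
This is the first claim.

For a gate move, the same computation shows that the entry of $Z^{-1}\Img_j^\top f_{\mathrm{img}}$ is $\xi_c\,\one[\Delta Y=0,\ g(w)=g(w_c)]$. Since $g$ is a permutation, this equals $u_j^*(c,Y,w)$, and the difference is zero.

For a hash move, let $\bar\beta\in\F^r$ consist of the first $r$ coordinates of $\beta$. Then
\[
\ip{\beta}{\varphi(M,w)-\varphi(M,w_c)}=\bar\beta^\top M\Delta w=\ip{M}{\bar\beta\,\Delta w^\top}.
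\]
Averaging first over $M$ gives
\[
Z^{-1}(\Img_j^\top f_{\mathrm{img}})(c,Y,w)
=\xi_c\,\E_{\bar\beta}\,\E_M\,\chi\big(\ip{M}{\Delta Y+\bar\beta\,\Delta w^\top}\big)
=\xi_c\,\Pr_{\bar\beta}\big[\Delta Y+\bar\beta\,\Delta w^\top=0\big].
\]
There are two cases.

\textbf{Case 1.} $\Delta w=0$. The probability is $\one[\Delta Y=0]$, so the entry agrees with $u_j^*$.

\textbf{Case 2.} $\Delta w\ne0$. The entry of $u_j^*$ is zero. The map $\bar\beta\mapsto\bar\beta\,\Delta w^\top$ is injective. So the probability is $Q^{-r}$ for exactly $Q^r$ values of $\Delta Y$, and it is zero for the others.

Thus, in each context, the difference has $(Q^{r+1}-1)Q^r$ nonzero entries, each of magnitude $Q^{-r}$. Over all $N$ contexts, its $p$-norm is at most $N^{1/p}Q^{(2r+1)/p-r}$. The claim follows from~\eqref{eq:r}.
\end{proof}

The dual solution consists of the true answers themselves. Let
\[
h^*=Z^{-1}(f_0,\dots,f_{J-1}),\qquad\eta=(JN)^{1/p}Q^{-1/4}.
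\]

\begin{lemma}
\label{lem:reject}
If $C$ rejects $z$, then $\ip{b}{h^*}=N$, $\norm{h^*}_p\le\eta$ and $\norm{B^\top h^*}_p\le\eta$.
\end{lemma}

\begin{proof}
First, $\ip{b}{h^*}=Z^{-1}\ip{f_0}{f_0}=N$. Second, $h^*$ has $JNZ$ entries of magnitude $Z^{-1}$. Its $p$-norm is therefore $(JN)^{1/p}Z^{-1/q}$, which is at most $\eta$ because $Z\geq Q^4$ and $q<2$.

For $j<J$, the block of $B^\top h^*$ that belongs to table $j$ is
\[
Z^{-1}\big(X_j^\top f_{j-1}-X_j'^{\top}f_j\big)=\pm Z^{-1}\big(\Src_j^\top f_{\mathrm{src}}-\Img_j^\top f_{\mathrm{img}}\big).
\]
By Lemma~\ref{lem:core}, its $p$-norm is at most $N^{1/p}Q^{-1/4}$. The block of the terminal table is $Z^{-1}\Src_J^\top f_{J-1}=u_J^*$. Since $C$ rejects, the output wire in $w_c$ is $0$ for every $c$. So none of the variables $(c,Y_c,w_c)$ is present in this table, and $u_J^*=0$. Combining the blocks gives the last bound.
\end{proof}

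\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U=(JN)^{1/q}$ and $\Gamma=Q^{1/4}/(2J)$, so that $N=2\eta U\Gamma$. By~\eqref{eq:params} and Lemma~\ref{lem:schedule}, $\Gamma\geq256\alpha/40>4\alpha$.

\textbf{The exponent $q<2$.} Consider the instance
\begin{equation}
\label{eq:qinst}
\min_u\norm{\begin{pmatrix}I\\B\end{pmatrix}u-\begin{pmatrix}0\\b\end{pmatrix}}_q.
\end{equation}
If $C$ accepts, then $\OPT\le U$ by Lemma~\ref{lem:accept}. Suppose that $C$ rejects, and let $u$ have objective value $\rho$. By Lemma~\ref{lem:reject} and H\"older's inequality,
\[
N=\ip{b}{h^*}=\ip{u}{B^\top h^*}+\ip{b-Bu}{h^*}\le\eta\norm{u}_q+\eta\norm{Bu-b}_q\le2\eta\rho.
\]
Hence $\OPT\geq\Gamma U$.

\textbf{The exponent $p>2$.} Split $B$ into its first $|\Theta|$ rows $B_0$ and its other rows $B_1$, and split $h^*$ into $(h_0^*,h_1^*)$ accordingly. Let $e=B_0^\top h_0^*$. Since $D_0$ is the source of move $1$, Lemma~\ref{lem:core} gives $e=(u_1^*,0,\dots,0)$. Consider the instance
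\begin{equation}
\label{eq:pinst}
\min_h\norm{\begin{pmatrix}I\\B_1^\top\end{pmatrix}h-\begin{pmatrix}0\\-e\end{pmatrix}}_p.
\end{equation}
If $C$ rejects, then $h=h_1^*$ has residual $(h_1^*,B^\top h^*)$, so $\OPT\le2\eta$ by Lemma~\ref{lem:reject}. Suppose that $C$ accepts, and let $h$ have objective value $\rho$. Since $B_1u^*=0$,
\[
N=\ip{u^*}{e}=\ip{u^*}{B_1^\top h+e}\le U\rho.
\]
Hence $\OPT\geq\Gamma\cdot2\eta$.

In the two cases, let $\tau_0$ be $U$ and $2\eta$ respectively. Let $\tau$ be a power of $2$ in $[\tau_0,4\tau_0]$. Since $\Gamma>4\alpha$, the third property holds.

\textbf{Entries and conditioning.} Both instances have a matrix of the form $A=\binom{I}{A'}$ and a target of the form $\binom{0}{b'}$, with all entries in $\{-1,0,1\}$. The identity block gives $\norm{Ax}_2\geq\norm{x}_2$, and the Frobenius norm of $A$ is at most $n$. Neither $A$ nor $\tau$ depends on $z$.

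\textbf{The form (P2).} Each instance has the same optimum as
\[
\min\norm{(x,v)}\quad\text{subject to}\quad A'x-v=b',
\]
in the same norm. This problem has $n$ variables. Its constraint matrix $(A',-I)$ also has entries in $\{-1,0,1\}$ and singular values in $[1,n]$.

\textbf{Size.} We have $|\Theta|\le n\le2J|\Theta|$ and
\[
\log|\Theta|=\lambda\big(r(r+1)L+G\big)=O(r^3\lambda\log m).
\]
Moreover $\lambda=O_p(\log(\alpha T))$. Since $\lambda\geq\log T$, we also have $m\le2+s/\log T$. This gives the stated bound on $n$.

\textbf{Space.} An index of a row or a column has $O(\log n)$ bits. An irreducible polynomial for $\F$ can be found by exhaustive search in space $O(\lambda)$. Given two indices, we obtain the relevant move from Lemma~\ref{lem:schedule} in space $O(G\lambda)=O(\log n)$, and we evaluate one character to get the entry of $B$. A symbol of $D_0(\sigma)$ can be evaluated from $z$ by a recursion of depth at most $L$ that stores $O(\lambda)$ bits per level. This gives the entries of $f_0$, and so of $b$. Evaluating $\ip{\nu'}{R(\sigma)}$ for move $1$ at $M=0$ and at the unit matrices gives $\xi_c$ and $Y_c$, and so the entries of $e$. Finally, $\tau$ is computed from $\lambda$ and the bit length of $JN$.
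\end{proof}

\section{Sparse Matrices and Depth Lower Bounds}

\subsection{Three Nonzeros per Row and Column}

We use the standard device of introducing copies and partial sums; compare the reductions for linear systems in~\cite{KZ17}. From here on, $p$ is again any exponent other than $2$.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Theorem~\ref{thm:main} with $2\alpha$ in place of $\alpha$ to obtain $A\in\R^{n\times d}$, $b$ and $\tau$. Introduce variables $x_{i,l}$ and $y_{i,l}$ for $1\le i\le n$ and $1\le l\le d$, and put $y_{i,0}=0$. The residuals of the new instance are
\[
n^3(x_{i+1,l}-x_{i,l})\quad(i<n),\qquad
n^3(y_{i,l}-y_{i,l-1}-A_{il}x_{i,l}),\qquad
y_{i,d}-b_i.
\]
Each residual involves at most three variables, and each variable occurs in at most three residuals. The new matrix has $O(n^2)$ rows and does not depend on $z$.

Any $x\in\R^d$ extends to a solution with the same objective value, so the optimum does not increase. Conversely, take a solution of value $\rho$ and put $x=(x_{1,1},\dots,x_{1,d})$. Every residual is at most $\rho$ in magnitude. Hence
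\begin{equation}
\label{eq:gadget}
|x_{i,l}-x_l|\le\frac{(n-1)\rho}{n^3},\qquad
\Big|y_{i,l}-\sum_{l'\le l}A_{il'}x_{l'}\Big|\le\frac{l\,n\rho}{n^3}\le\frac{\rho}{n}.
\end{equation}
It follows that $\norm{Ax-b}_p\le2\rho$. So the optimum decreases by a factor of at most $2$, and a gap of $\alpha$ remains.

For the condition number, run the same argument with $b=0$ and the $2$-norm. It gives $\norm{x}_2\le\norm{Ax}_2\le2\rho$, and then~\eqref{eq:gadget} bounds every variable by $O(n\rho)$. Thus the smallest singular value of the new matrix is at least $n^{-O(1)}$. The largest is $O(n^3)$.
\end{proof}

\subsection{Consequences for Parallel Algorithms}

A computation in space $O(\log n)$ can be carried out in work $n^{O(1)}$ and depth $O(\log^2n)$. Also, the objective value of a given solution can be estimated within a factor of $2$ in polylogarithmic depth. So an algorithm with approximation factor at most $\alpha/4$ decides whether $C$ accepts $z$, at an additional cost that is polynomial in work and polylogarithmic in depth.

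\begin{proof}[Proof of Theorem~\ref{thm:depth}]
A problem in $\mathsf P$ is decided on inputs of length $\ell$ by a reversible circuit with $s\le T=\ell^{O(1)}$. Our reduction gives $\log n=O(\log(\alpha T)\log T)$.

For (a), let $k=\lceil1/\epsilon\rceil$ and $\alpha=2^{\lceil\log T\rceil^k}$. Then $\log n=O((\log T)^{k+1})$. Since $(k+1)(1-\epsilon)<k$, we have $2^{(\log n)^{1-\epsilon}}\le\alpha/4$ for large $T$. A quantity that is polylogarithmic or quasi-polynomial in $n$ is also polylogarithmic or quasi-polynomial in $\ell$. For the statement about space, we recompute each bit of the instance when it is requested.

For (b), $\alpha$ is a constant. Then $\log n=O(\log^2T)$, and so $2^{o(\sqrt{\log n})}=\ell^{o(1)}$.

In both cases the circuit, and hence $A$, depends only on $\ell$. So the result of preprocessing $A$ can be supplied as nonuniform advice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
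Apply the reduction with gap $\lceil4\alpha\rceil$ to a circuit with $T$ gates on $s=\lceil K\log T\rceil$ wires. For large $T$, we have $n\le T^{c_1\log(2+K)}$, where $c_1$ depends only on $p$. Suppose that an algorithm with work $n^c$ and depth $n^\epsilon$ exists. Then the circuit can be evaluated in work $n^{c_2}$ and depth $n^\epsilon+\log^{O(1)}n$, where $c_2$ depends only on $c$ and $p$.

Choose $K$ large enough that Hypothesis~\ref{hyp} applies and $c_1c_2\log(2+K)\le\gamma K$. The work is then at most $T^{\gamma K}\le2^{\gamma s}$. For $\epsilon=\gamma/(2c_1\log(2+K))$, the depth is at most $T^{\gamma/2}+\log^{O(1)}T\le T^\gamma$. This contradicts the hypothesis.
\end{proof}

\end{document}
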